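\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm,amsmath,cite,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\title{\LARGE \bf The Cost of a Finite Swarm in Bug Path Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A swarm of $n$ communicating tactile agents must bring one agent to a target at distance $D$, among unknown planar obstacles of total perimeter $P$. Time $D+P/2$ is known to be necessary in the worst case, and it is approached on each fixed scene as $n\to\infty$. We ask what a swarm of fixed size can guarantee. If the agents may only follow boundaries, move straight toward the target, or wait, then no finite swarm attains this bound: every deterministic algorithm needs time $D+(1/2+\Omega(n^{-2}))P$ on some scene. If free motion is also confined to the start--target segment, as in Bug2, the excess over $1/2$ is $\Omega(1/n)$. We present an algorithm of this kind, SwarmRelay, with excess $O(\log(n\rho)/n)$. It must be given a lower bound on the perimeters and a bound $\rho$ on $D+P$ in that unit. The last two bounds match up to a factor $\log n$ on scenes of polynomial size. If the agents may also walk back along the segment, SwarmRelay needs no such knowledge and takes time $D+(1/2+O(1/n))P+\delta$ on every scene, for any prescribed $\delta>0$.
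\end{abstract}

\section{INTRODUCTION}

\subsection{Motivation}

Bug algorithms navigate by touch, which makes them attractive for swarms of very small robots \cite{McGuire}. Their guarantees have the form $t_f\le D+cP$, where $t_f$ is the first arrival time, $D$ is the distance to the target, and $P$ is the total obstacle perimeter. One agent achieves $c=3/2$, and no number of agents achieves $c<1/2$. A swarm designer needs to know what lies in between. Does some finite swarm reach $1/2$? If not, how many agents does it take to come close on every scene?

\subsection{Related work}

Lumelsky and Stepanov \cite{LS} introduced Bug1, which has $c=3/2$, and Bug2, which leaves obstacles only along the start--target segment. Lower bounds for one agent are studied in \cite{LS,SV}. Multi-robot versions of Bug1 are analyzed under other performance measures in \cite{Sarid,Kandathil}.

Our starting point is the work of Johansson and Markdahl \cite{JM}. They proved the lower bound $1/2$ and introduced SwarmBug1, which spreads agents along the explored boundary so that some are near the leave point when it is identified. For perimeters $p_i$ with maximum $\bar p$, their guarantee is
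\begin{equation}\label{eq:JM}
t_f\le D+\tfrac12\sum\big[p_i+\min(2\bar p/n,p_i)\big].
\end{equation}
This gives $c=1/2+1/n$ for equal perimeters, but it does not tend to $1/2$ uniformly. For one obstacle of perimeter $n$ and $n^2$ obstacles of perimeter $1$, the coefficient in \eqref{eq:JM} tends to $1$.

A related line of work is collective exploration of trees and graphs \cite{FGKP,Cosson,CM}. Closest in spirit is the result that two agents explore any graph with $m$ edges in time $m$ \cite{Cosson}. On the graph formed by the boundaries and the start--target segment, it gives $c=1$.

\subsection{Contributions}

All results concern deterministic algorithms with unrestricted communication. The main contributions are the following.
\begin{itemize}
\item In the motion model of \cite{JM}, every algorithm has $c\ge 1/2+1/(13n(n+3))$, even for a single obstacle (Theorem~\ref{thm:one}).
\item If free motion is confined to the start--target segment, then $c\ge1/2+\Omega(1/n)$ (Theorem~\ref{thm:many}).
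\item With these same moves, SwarmRelay achieves $c\le1/2+O(\log n/n)$ on scenes of known polynomial size, which is optimal for these moves up to the logarithm (Theorem~\ref{thm:relay}(i)).
\item If the agents may also walk back along the segment, SwarmRelay achieves $c\le1/2+O(1/n)$ on all scenes, up to an arbitrarily small additive term (Theorem~\ref{thm:relay}(ii)).
\end{itemize}
The spreading of agents along the boundary is taken from \cite{JM}. The choice of signs in Theorem~\ref{thm:many} is the standard argument for balancing games \cite{Spencer}.

\section{SYSTEM MODEL}

There are $n\ge2$ point agents of maximum speed $1$. They start at $S$, and $t_f$ is the first time one of them reaches $T$. Each agent knows $S$, $T$ and its own position, senses obstacles only by contact, and shares its observations instantly. A scene has finitely many obstacles, bounded by disjoint rectifiable simple closed curves, and $T$ is reachable. The segment $ST$ is the \emph{$M$-line}. It meets the boundaries in finitely many points, all of them crossings.

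As in \cite{JM}, an agent may follow a boundary in either direction, move straight toward $T$ through free space, or wait. An \emph{$M$-line algorithm} moves through free space only on the $M$-line. We say that \emph{retracing} is allowed if agents may also walk backwards along explored parts of the $M$-line. It is not allowed unless stated.

Put $L_0=S$. Let the hit point $H_i$ be the first boundary point on the $M$-line after $L_{i-1}$. Let $O_i$ be its obstacle, of perimeter $p_i$, and let the leave point $L_i$ be the last point of $O_i$ on the $M$-line. These obstacles and the free segments that join them to each other and to $S$ and $T$ form the \emph{route}. The clockwise and counterclockwise ways along it are the \emph{lanes} $+$ and $-$. From $H_i$ to $L_i$, lane $\pm$ has length $p_i/2\mp s_i$, and we call $s_i$ the \emph{offset} of $O_i$. Two agents that split at $H_i$ thus meet at distance $|s_i|$ from $L_i$.

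The \emph{value} of a part of the scene is its length of free $M$-line plus half its length of boundary. The whole scene has value at most $D+P/2$. The letter $C$ denotes absolute constants that may change between occurrences.

\section{LOWER BOUNDS FOR FINITE SWARMS}

\subsection{Spiral scenes}

We build a scene that keeps offering exits which turn out to be false. Each false exit uses up one agent.

Fix a large $r$ and a small $\xi>0$. For $0\le y\le1$, let $(x,y)$ be the point at polar angle $\pi x/5$ and distance $\xi(r-x/10-y)$ from $T$. Then $(x,1)=(x+10,0)$, and moving toward $T$ increases $y$. The obstacle is the spiral band $[x_0,X+5]\times[0.1,1]$ with the \emph{notch} $[X,X+5]\times[0.1,0.5]$ removed. The $M$-line has $x\equiv X+4.5 \pmod{10}$, and $S$ is outside the spiral. From the hit point, lane A leads around the outer end and along the inner wall $y=1$. Lane B leads along the outer wall $y=0.1$.

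A \emph{zigzag} is a piece of wall that is a piecewise linear graph over a unit $x$-interval, has amplitude below $0.01$, and blocks the direction to $T$. Its length can be made as large as we wish. The number of turns of the spiral will be bounded in terms of $n$. By the choice of $\xi$, both $D$ and the boundary outside the zigzags are therefore negligible.

Each lane begins with a zigzag of length $2$, placed as described in the proofs below. The wall $y=0.5$ of the notch carries two zigzags of length $\sigma$. Lane B ends with the one over $[X+1,X+2]$, and lane A ends with the one over $[X+3,X+4]$. The \emph{roof} consists of the inner wall for $x\ge X-10$ and the end of the band. Every path to $T$ passes through it.

To \emph{cover} the roof at length $a\le\sigma$, fill the notch and prolong the band so that it ends with a new notch at $X+20$. Leave two dead-end channels, with floors at $y=0.4$. One enters from the outer wall over $[X,X+1]$ and runs right, beneath the first $a$ units of B's zigzag. The other enters from the inner wall over $[X+5,X+6]$ and runs left, beneath the first $a$ units of A's zigzag. Both lanes are unchanged up to the ends of these pieces.

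The \emph{progress} of a point is the zigzag length before it in its lane. Let $U$ be the progress of the current roof, and let $t^*=U+\sigma$. Up to a negligible error, $t^*$ is half the perimeter. Before the current roof, a free move leads either from lane A to lane B, or backwards within a channel. It increases progress only if it starts on a covered roof, and then by at most the length $a$ of that cover.

Given $\theta<\sigma$, the adversary runs the algorithm on the current scene until time $t^*$. There are three outcomes.
\begin{itemize}
\item \emph{Jump:} an agent leaves the roof by a free move. Take a time $U+a\le t^*$ at which some agent has left it but none has moved more than $0.01$ in $y$. Cover at length $a$.
\item \emph{Guard:} there is no jump, but at time $t^*$ some agent can reach the roof within time $\theta$. Cover at length $\sigma$, and decrease $\sigma$ by $3\theta$.
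\item \emph{Miss:} neither happens. The obstacle is final, and no agent leaves it before time $t^*+\theta$.
\end{itemize}
A cover changes nothing that has been sensed, so the execution up to that time is preserved. In particular, no agent crosses from a covered roof before the time $U+a$ of its cover. Hence no agent has progress above $t$ at time $t\le t^*$.

The \emph{lateness} of an agent at time $t$ is $t$ minus its progress if it is in lane A, and $t$ otherwise. An agent on its way to lane B is not in lane A. Until time $t^*$, lane A can be entered only at progress $0$, so lateness never decreases. A jumping agent has lateness at most $a\le\sigma$ before its jump and at least $2$ after it. A guard is in lane A with progress within $\theta$ of $U$, so its lateness is in $[\sigma-\theta,\sigma+\theta]$.

\subsection{Lower bounds}

\begin{theorem}\label{thm:one}
For every deterministic algorithm for $n$ agents without retracing, there is a scene with one obstacle such that
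\[
t_f\ge D+\Big(\frac12+\frac1{13n(n+3)}\Big)P.
\]
\end{theorem}

\begin{proof}
Put the initial zigzags in channels of the above shapes: A's at $X-40$ and B's at $X-20$. Then no free move skips them. Start with $\sigma=1$ and $\theta=1/(6n)$.

Call an agent useful if its lateness is at most $\sigma+\theta$. An agent that stops being useful never becomes useful again. Each jump and each guard makes a useful agent useless. So there are at most $n$ covers, $\sigma$ stays at least $1/2$, and a miss occurs with $t^*\le n+3$. Then $t_f\ge t^*+\theta$ and $\theta/(2t^*)\ge1/(12n(n+3))$. The claim follows for small $\xi$.
\end{proof}

One spiral forces a delay of order $1/n$ with perimeter of order $n$. With many spirals, the same total perimeter forces a constant delay.

\begin{theorem}\label{thm:many}
There are constants $c,C>0$ with the following property. For every deterministic $M$-line algorithm for $n$ agents without retracing, there is a scene with all perimeters at least $1$ and $D+P\le Cn$ such that
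\[
t_f\ge D+\Big(\frac12+\frac cn\Big)P.
\]
\end{theorem}

\begin{proof}
Put $s=1/(10\sqrt n)$, $k=\lceil4\sqrt n\rceil$ and $\theta=s/(12k)\ge1/(600n)$. We build spirals in rounds, each inside the last turn of the previous one. Let $V$ be the sum of the final values of $t^*$ in earlier rounds. We maintain numbers $f$ and $d_1,\dots,d_n\in[f,1]$, initially zero, such that agent $i$ cannot reach the next hit point before time $V+d_i$. We stop when $f\ge1/2$. Let
\[
\Psi=\sum_i\phi(d_i),\qquad \phi(d)=\max(0,1-d)^2 .
\]

\emph{A round.} Measure time from $V+f$. Put the initial zigzags on the outer wall, symmetrically on the two sides of the hit point. An $M$-line algorithm cannot skip them. Until time $2$, the spiral is indistinguishable from its mirror image, so we may choose at that time which side is lane A.

Let $e_i=-1$ if agent $i$ is then in A's zigzag and $e_i=1$ if it is in B's. Agents in neither are counted with the left one. Choose the side so that $\sum e_i\phi'(d_i)\le0$.

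Run the adversary from $\sigma=s$. If a miss occurs before the $k$th guard, the round has type 1. Its final $\sigma$ lies in $[3s/4,s]$, and $f$ increases by $\theta$. Otherwise, set $\sigma=2s$ after the $k$th guard, cover only on jumps, and stop at the first outcome that is not a jump. This round has type 2, and $f$ is unchanged. Let $J$ be the number of jumps, which are made by distinct agents. In both types, the final $\sigma$ and every cover length $a$ satisfy
\begin{equation}\label{eq:a}
2\sigma-a\ge s/2 .
\end{equation}

\emph{New bounds.} Write $u_i=d_i-f$. An agent that has progress $0$ at or after time $2$ reaches the final roof no earlier than $U+2\ge t^*+1$. Any other agent with $e_i=1$ reaches it no earlier than $t^*+u_i+\sigma$. Any other agent with $e_i=-1$ reaches it no earlier than $t^*+u_i-\sigma$, since crossing to lane B saves at most $a$ and adds $2\sigma$. So $\min(1,d_i+e_i\sigma)$ is a valid new $d_i$. As $\phi(d+x)\le\phi(d)+x\phi'(d)+x^2$, this update increases $\Psi$ by at most $n\sigma^2\le0.04$.

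Some bounds can be raised further. A jumper has $e_i=-1$ and $u_i\le a$, but it ends up in lane B and cannot reach the roof before $t^*+\sigma$. By \eqref{eq:a}, its bound can be raised by $s/2$. In type 2, a guard has $e_i=-1$ and $u_i\le s+\theta$, so its new bound is at most $f-s/2$. Nobody leaves before $t^*$, so this bound can also be raised by $s/2$. The $k$ guards are distinct, as in Theorem~\ref{thm:one}.

These raises take place below $f+2s\le0.7$, so each lowers $\Psi$ by at least $0.3s$. Finally, raise all bounds to at least the new $f$. Using $\max(J,k)\ge(J+k)/2$ and $ks\ge0.4$, we get
\[
\Delta\Psi\le\begin{cases}\phantom{-}0.04-0.15sJ&\text{in type 1},\\-0.02-0.15sJ&\text{in type 2}.\end{cases}
\]

\emph{Counting.} There are at most $300n$ rounds of type 1. Since $\Psi$ starts at $n$ and stays nonnegative, there are at most $650n$ rounds of type 2, and $\sum sJ\le87n$. Each round has $2\le t^*\le3+2sJ$. The construction therefore stops with $P=O(n)$ and $t_f\ge V+1/2\ge D+P/2+1/4$.
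\end{proof}

\begin{remark}
A narrow tooth of height $0.07$ at $(X+4.5,1)$ on each roof puts the point of each obstacle nearest to $T$ on the $M$-line. Theorem~\ref{thm:many} thus also covers algorithms that leave from this nearest point, as SwarmBug1 does.
\end{remark}

\section{SwarmFan}

SwarmRelay divides the swarm into a constant number of \emph{units}. One unit explores, using the procedure SwarmScout of Section~\ref{sec:scout}. The others follow it, using the procedure SwarmFan of this section.

\subsection{Procedure of SwarmFan}

SwarmFan moves $K$ units, each as one body, behind an imaginary \emph{guide}. The guide walks along the route at unit speed and splits in two at $H_i$. When its halves meet, it is transferred to $L_i$. Its walking time thus equals the value it has covered.

Suppose unit $k$ can reach the first hit point at time $u_k$ after the guide, where $0\le u_1\le\dots\le u_K$. The procedure takes a number $\lambda\ge0$ and a nondecreasing variable $a$, which starts at $0$ and grows no faster than the guide walks. For an integer $R$ and $1\le j\le R$, define the marks
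\[
\zeta_j=j\lambda/R,\qquad \zeta_{R+j}=\lambda+ja/R .
\]
Put $z_k=(-1)^k\max(u_k,\zeta_{j(k)})$, where $j(k)\equiv\lceil k/2\rceil\pmod{2R}$. Let $y$ be the sum of the offsets of the obstacles passed so far.

\begin{algorithm}[SwarmFan]\mbox{}
\begin{enumerate}[Step 1:]
\item Unit $k$ follows the guide at distance $|z_k-y|$, waiting as needed. At $H_i$ it takes the lane given by the sign of $z_k-y$, or by $(-1)^k$ in a tie.
\item When the halves of the guide meet, all units head for $L_i$. Those that have passed it turn back. Go to Step 1.
\end{enumerate}
\end{algorithm}

\subsection{Bounds of SwarmFan}

Let $w_k=w_1/k$, normalized so that $\sum_{k\le K}w_k=1$. Let $\Phi(u)=\sum w_ku_{(k)}$, where $u_{(k)}$ is the $k$th smallest entry of $u$. By the rearrangement inequality, no other assignment of these weights gives a smaller sum. Moreover, $\Phi(u)\ge\min u$, adding $t$ to all entries adds $t$ to $\Phi$, and adding $t\ge0$ to one entry adds at most $w_1t$.

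\begin{lemma}\label{lem:fan}
For every $\gamma>0$ there are $R$ and $K$, with $w_1\le\gamma$, for which the following holds. Suppose that $L_i$ is known whenever the halves of the guide meet, that $|y|\le\lambda$ whenever the guide splits, and that $|y|\le\lambda+a$ at the end. Then the final distances $u'$ behind the guide satisfy
\[
\Phi(u')\le\Phi(u)+\gamma(\lambda+a).
\]
\end{lemma}

\begin{proof}
A growing mark is at least $\lambda\ge|y|$, so its growth only requires units to slow down. When the halves meet, unit $k$ is at distance $|z_k-y-s_i|$ from $L_i$. So the procedure is feasible, and $u'_k=|z_k-y|$ with the final $y$.

Let $\Lambda=\lambda+a$, and let $r$ be the number of units with $u_k\le\Lambda$. For $k>r$ we have $u'_k=u_k-(-1)^ky$. Keep the weight $w_k$ on these units. Their total change is an alternating sum, which is at most $w_1\Lambda$.

The first $r$ units have $u'_k\le2\Lambda$. Some mark lies in $[|y|,|y|+\Lambda/R]$. In each block of $4R$ indices, one unit has this mark and the sign of $y$, and for it $u'_k\le u_k+\Lambda/R$. Put $\bar u_k=u_k$ for $k\le r$ and $\bar u_k=2\Lambda$ for $k>r$. Then the $k$th smallest of $u'_1,\dots,u'_r$ is at most $\bar u_{4Rk}+\Lambda/R$. With $N(x)=\#\{k:\bar u_k\le x\}$,
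\[
\sum_{k\le r}w_k(\bar u_{4Rk}-u_k)=\int_0^{2\Lambda}\!\!\sum_{N(x)/4R<k\le N(x)}\!\!w_k\,dx,
\]
which is at most $2\Lambda w_1(1+\ln4R)$. Hence $\Phi$ grows by at most $\Lambda(1/R+w_1(3+2\ln4R))$. Choose $R$ large, and then $K$ large.
\end{proof}

From now on, $\varepsilon=1/600$.

\begin{corollary}\label{cor:team}
A constant number $K_0$ of pairs of agents, starting together at a hit or leave point, can move so that each later obstacle $O_j$ is traced by a pair that splits at $H_j$. It does so no later than the value up to $H_j$ plus $\varepsilon$ times the perimeter passed before $O_j$.
\end{corollary}

\begin{proof}
On each obstacle, the earliest pair walks with the guide. The other pairs run a fresh SwarmFan with $\gamma=\varepsilon$, $\lambda=0$, and $a$ equal to the guide's time on the obstacle. The earliest pair ends at most $p_i/2$ behind the guide. Beyond the value, $\Phi$ of the arrival times therefore grows by at most $(\gamma+w_1)p_i/2\le\varepsilon p_i$.
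\end{proof}

\section{SwarmScout}\label{sec:scout}

\subsection{Procedure of SwarmScout}

SwarmScout keeps agents spread over a recent stretch of the route, so that some are near $L_i$ when it is identified. The stretch has to grow while a possible exit remains unresolved. This growth is paid for by a scout, who meanwhile explores beyond the exit.

The procedure is run by one unit, starting at a hit point at time $0$. Its parameters are a length $W_0>0$, a small constant $\eta$, and an integer $m$ larger than a constant depending on $\eta$. In this section, constants do not depend on $\eta$. We use the following objects.
\begin{itemize}
\item Two imaginary \emph{tips} move like the halves of the guide. Their meeting on $O_i$ is the \emph{closure} of $O_i$. They stop during \emph{pauses}. All other time is \emph{running time}.
\item Two \emph{depots} hold the spare agents. Each follows one tip at unit speed unless it is told to stand. The path from a depot to its tip is its \emph{column}.
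\item $W$ is $W_0$ plus the time during which at least one depot has stood. Put $h=W/m$ and $q=h/\varepsilon$. We have $q\le\eta W/2$.
\item The two columns, joined at the tips, form the \emph{chain}. \emph{Squads} of $2K_0$ agents are placed along it with gaps of at most $h$. The depots count as its ends.
\item The \emph{record} is the point of the $M$-line nearest to $T$ that the tips have covered on their current obstacle, provided that the direction to $T$ is free there.
\end{itemize}
Pause lengths and thresholds use the values of $h$ and $q$ at the start of the pause, cycle or mission concerned. The steps below run concurrently.

\begin{algorithm}[SwarmScout]\mbox{}
\begin{enumerate}[Step 1:]
\item \emph{Advance.} The squads move with the tips. A standing depot releases a squad whenever the gap ahead of it reaches $h$. At a closure, the chain is divided anew at $L_i$.

\item \emph{Trace.} A \emph{cycle} starts at time $0$ and at each closure, outside a jump (Step 4), at which no cycle is left running. It opens with a pause of $3h$. For time $2h$ the squads walk on, so that two reach each tip. One of the two stays there. The other becomes a squad of tracers and gets a head start of $h$.

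The first squad of tracers acts as in Corollary~\ref{cor:team}. Once the tips have covered more than $q$ of boundary in the cycle, it is dismissed, except for a pair still tracing the tips' obstacle. Two agents of the second squad split at each $H_i$, meet, and walk to $L_i$. The cycle expires at the first closure at which its obstacles satisfy both $\sum|s_i|>h$ and $\sum p_i>q$.

\item \emph{Scout.} When a depot is about to pass a record $v$ on $O_i$ for the first time, it leaves a detachment at $v$ and walks on. This launches a \emph{mission}. A scout leaves $v$ along the $M$-line. At each obstacle it walks once around, takes the shorter way to the obstacle's last point on the $M$-line, and leaves. At intervals of $h$, the detachment sends a group of $20$ squads along the scout's path and one squad after the depot. The mission is frozen during pauses.

The mission ends when the scout's path, apart from $v$, meets what the tips have covered, or at a closure with $L_i=v$. It is \emph{long} if it lasts running time at least $q$. It is \emph{kept} if it is long or ends with $L_i=v$, and \emph{void} otherwise.

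\item \emph{Keep.} Once a mission is known to be kept, the detachment takes over as the depot. The rest of that depot leaves one squad in its place and walks back to $v$. The depot is regarded as having stood at $v$ since the launch, and $W$ is updated.

When the mission ends, any running cycle is terminated, and the tips \emph{jump} over the part of the route traced by the scout. A pause of $3h$ follows. For time $h$ the groups fill the new part of the chain. For time $2h$ squads are brought to the tips as in Step 2, and the new tracers accompany the tips until the next closure.

\item \emph{Recall.} After a void mission, the members of the detachment are \emph{stragglers}. With retracing, they walk back to $v$ and chase their depot. Without it, they follow the scout's path to the route. If they are then on $O_i$, they move with the chain until closure and go to $L_i$. Otherwise they go to the hit point of the obstacle they are on or heading for. They wait there for their depot, or chase it if it is ahead of them.
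\end{enumerate}
Agents without a task join the chain, waiting for it or following it as needed. Both depots stand
\begin{enumerate}[(a)]
\item during pauses;
\item while a mission known to be kept is open, and for running time $q$ after a kept mission;
\item while a column is shorter than $q$;
\item while at least $N$ stragglers are chasing, where $N$ is fixed in Lemma~\ref{lem:strag};
\item for running time $\ell/m$ after a void mission whose column had length $\ell$ at launch.
\end{enumerate}
\end{algorithm}

Call $O_i$ \emph{small} if $p_i\le\eta W$ when the tips reach $H_i$. Call it a \emph{bonus} obstacle if it is small and is closed neither during a long mission nor in a jump. The following units will gain time on bonus obstacles. Let $F$ be the sum of $|s_i|$ over the bonus obstacles closed so far, and let $B$ be the running time spent in kept missions.

The run \emph{stops} at the first moment when no mission is open and $F>B/15$, or when an agent reaches $T$. Its \emph{end point} is the hit point of the route obstacle that the foremost agent is on or heading for, or else $T$. Let $P'$ be the total perimeter on the route from the start of the run to its end point.

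Right after any bonus closure,
\begin{equation}\label{eq:F}
F\le B'/15+\eta W,
\end{equation}
where $B'$ counts only missions that ended before that closure. Indeed, $F\le B'/15$ held just before the closure, or just before the launch if a mission is open. The first obstacle closed since then adds at most $\eta W/2$, and the others add at most $q$ in total.

\subsection{Bounds of SwarmScout}

Let $Z$ and $E$ be the values traced by the scouts of kept missions on and off the route, respectively.

\begin{lemma}\label{lem:inv}
Given enough agents, the following hold.
\begin{enumerate}[(i)]
\item The procedure is feasible, with detachments of constant size and at most one open mission.
\item The columns have total length at most $4W$. Any sum of consecutive offsets of closed obstacles is at most $5W$ in absolute value.
\item Each kept mission of duration $b$ contributes at least $b/3$ to $Z+E$. The tips never walk on what it traces, and no other kept mission traces it, in this run or in later runs that continue from the end point.
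\end{enumerate}
\end{lemma}

\begin{proof}
(i) Until a cycle expires, $\sum|s_i|\le h$ or $\varepsilon\sum p_i\le h$. In the first case the two agents of the second squad enter the next obstacle no later than the tips. In the second case a pair of the first squad does. So the tips move over known ground, and $L_i$ is known at closure.

At a launch, both columns have length at least $q$ by (c), and every later record is a point not yet covered. No depot reaches such a point within running time $q$, and afterwards (b) applies. So missions do not overlap.

A depot that reaches $L_i$ before closure finds it to be the record. Its scout follows the route beyond $O_i$, so the mission lasts until closure and is kept. Hence $L_i$ lies on the chain at closure, and dividing the chain there preserves all gaps.

For a jump, cut the scout's path at the groups into pieces of length at most $h$. A piece consists of at most two partial boundary arcs, with free segments and whole obstacles between them. It therefore meets each lane in at most five intervals. The group behind it can put a squad at both ends of each interval within time $h$. This restores the gaps.

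A detachment works alone for running time at most $2q$, which contains $O(1)$ pauses. It therefore needs $O(1)$ agents.

(ii) The total column length grows by at most $2$ per unit of standing time and by twice the value of each jump. Closures preserve it. Since $Z\le B\le W$, it is at most $4W$. At a closure, the two lanes up to $L_i$ differ in length by twice the sum of the offsets so far, and the distances walked by the depots differ by at most $W$. This sum is thus at most $5W/2$ in absolute value. Closures inside a jump are covered by viewing the jump as a fast motion.

(iii) The scout walks at most $3/2$ times the boundary length it traces, which gives value at least $b/3$. Once it has reached a route obstacle $O_j$, it follows the route. Unless $v=L_i$, its first contact with the tips is therefore on $O_j$. In either case, the jump covers all of its trace on the route.

Its off-route segments and obstacles meet the $M$-line only before the point where it landed on $O_j$. That point is covered after the jump, so later records lie beyond it. A kept mission with an off-route part is long, and $F$ does not grow during it. The run therefore does not stop before the closure of $O_j$, and later runs start beyond $L_j$.
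\end{proof}

For the version without retracing, assume from now on that all perimeters are at least $p_0$, that $D+P\le\rho p_0$, and that $W_0=p_0/m$. Let $\Delta_i$ be the growth of $W$ while the tips are on $O_i$, so that $\sum\Delta_i\le W$.

\begin{lemma}\label{lem:strag}
One can choose $N=O(m\log(m\rho))$ without retracing, and $N=m$ with retracing, so that rules (d) and (e) cause at most $CP'/m+W/4$ standing time. There are $O(N)$ stragglers at any time.
\end{lemma}

\begin{proof}
After a launch with column length $\ell\ge q$, the next record met by that depot on $O_i$ lies beyond the position of its tip at the launch. These lengths $\ell$ thus sum to $O(p_i)$, and (e) costs $O(P'/m)$.

The distance of a chaser behind its depot never grows, and it falls at unit rate while the depot stands. So (d) costs at most $1/N$ times the sum of the initial distances. With retracing each distance is $O(q)=O(\ell)$, which gives $O(P'/m)$.

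Without retracing, we claim that each distance is $O(\ell+\Delta_i)$. A straggler reaches the route within $O(q)$ of a tip. This suffices unless it is on $O_i$ before closure. In that case it is within $O(q)+\Delta_i$ of the tips when they meet, say at distance $d$ from $L_i$. If its depot's tip has passed $L_i$, then $d=O(\ell+\Delta_i)$. Otherwise its depot is at least $d$ from $L_i$. This proves the claim.

By (e), successive values of $\ell$ for void missions of one depot on one obstacle grow by a factor of at least $1+1/m$. They lie between $p_0/m^2$ and $\rho p_0$. So each obstacle has at most $k=O(m\log(m\rho))$ void missions, where we take $k\ge m$. Rule (d) then costs at most $C(P'+kW)/N$. Take $N=4Ck$.

When a depot launches, its stragglers are the fewer than $N$ chasers, those moving with the chain on the current obstacle, and those waiting further ahead. The last belong to its previous two detachments, since its launches are at least $q$ apart. This gives the bound $O(N)$.
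\end{proof}

Let $\Pi$ be the total length of the pauses so far.

\begin{lemma}\label{lem:pause}
Let $\Gamma=B/30+CW/m+CP'/(\eta m)$, evaluated at the end of the run. At all times $\Pi\le4F+\Gamma$. At the end,
\begin{equation}\label{eq:W}
W\le C\big(W_0+B+F+P'/(\eta m)\big).
\end{equation}
\end{lemma}

\begin{proof}
Consider an expired cycle that overlaps no long mission. If all its obstacles are small, they are bonus obstacles, and its pause is at most $3\sum|s_i|$. Otherwise its pause is at most $3p_i/(\eta m)$ for one of its obstacles. An expired cycle inside a long mission lasts more than $q/2$, so its pause is at most $6\varepsilon$ times its duration. An unfinished cycle costs at most $3W/m$.

At most three pauses remain per kept mission: its own, and those of the cycles running at its launch and at its end. They cost $9h$, with $h$ taken at the launch, plus an excess that sums to at most $9W/m$. There are three cases.
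\begin{itemize}
\item The mission is long. Then $9h=9\varepsilon q$ is at most $9\varepsilon$ times its duration.
\item It is not long, so that $v=L_i$, and $O_i$ is not small. Then $9h\le9(p_i/\eta+\Delta_i)/m$.
\item It is not long, and $O_i$ is a bonus obstacle. A tip has passed $L_i$ by at least $q$, so $q\le|s_i|+j_i/2$, where $j_i$ is the boundary length jumped over on $O_i$. Here $\sum j_i\le B$.
\end{itemize}
The coefficients of $F$ add up to $3+9\varepsilon\le4$. Those of $B$ add up to $19.5\varepsilon\le1/30$. This proves the first claim.

Rules (a) and (b) cause at most $B+C\Pi$ standing time. For (c), consider the amount by which the shorter column falls short of $q$. Standing outside pauses reduces it at unit rate. The growth of $q$, including its initial value, adds $O(W/m)$ in total. A closure within a cycle adds at most $\min(q,|s_i|)$, which sums to at most $2q$ per cycle. A jump and the closure after it add at most $2q$. Each of these amounts is within a constant factor of the next pause, or is $O(W/m)$ if there is none. So (c) costs at most $C\Pi+CW/m$. Together with Lemma~\ref{lem:strag} and the first claim, this gives \eqref{eq:W} for large $m$.
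\end{proof}

\begin{lemma}\label{lem:supply}
SwarmScout can be run with $O(m\log(m\rho))$ agents without retracing, and with $O(m)$ agents with retracing. No agent is ever more than $CW$ behind the tips.
\end{lemma}

\begin{proof}
Apart from the detachments of void missions, which Lemma~\ref{lem:strag} covers, the depots release $O(1)$ agents per increase of $W$ by $h$. This is $O(m)$ agents per doubling of $W$. Without retracing, \eqref{eq:W} gives $W/W_0=O(m\rho)$, and the count follows.

With retracing we reuse agents. Outside pauses, remove a squad from the chain, or a group from the scout's path, whenever this leaves a gap of at most $h/2$. It walks back to the depot on its side. By Lemma~\ref{lem:inv}(ii) and $B\le W$, only $O(m)$ agents remain on duty.

An agent removed when $W=w$ is within distance $Cw$ of its depot. By (b), each depot stands for at least half of any later growth of $W$, less $q$. So the agent is back before $W$ has grown by a further constant factor. Hence $O(m)$ agents are in transit.

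It remains to keep the two sides balanced. An agent changes sides only at a closure, at a hit point near the tips, or along the scout's path of a finished mission. At such a moment, the depots are joined by a known path of length $O(W)$. At the first such moment after each doubling of $W$, send agents along this path so that each side has half of the unit. Between two such transfers, only $O(m)$ agents change sides. So each transfer has size $O(m)$ and, as above, arrives within $O(1)$ doublings. Each depot therefore always holds half of the unit less $O(m)$ agents.

Finally, every agent is in the chain, is on the scout's path, is ahead of the tips, or is heading for a depot from a distance that was $O(W)$ and has not grown.
\end{proof}

\section{SwarmRelay}

\subsection{Procedure of SwarmRelay}

SwarmScout loses time on bonus obstacles, because its agents are spread too thinly for them. Units that follow at a distance gain time on these same obstacles, because they know the shorter lane. When the run stops, they have gained enough to pay for a change of leader.

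The swarm is divided into $K$ equal units, with $K$ from Lemma~\ref{lem:fan} for a small constant $\gamma$. All units walk to $H_1$.

\begin{algorithm}[SwarmRelay]
Each pass through the following steps is an \emph{epoch}.
\begin{enumerate}[Step 1:]
\item The units reach a hit point at known times $x_1\le\dots\le x_K$. At time $x_1$, the first unit starts SwarmScout, and a guide starts with it.
\item The other units follow the guide by SwarmFan, with an imaginary stand-in for the first unit. The guide waits at $H_i$ until it is known whether $O_i$ is a bonus obstacle. It also waits whenever one of its halves would overtake a tip. The followers wait whenever it does. On a bonus obstacle, the guide and the followers all take the shorter lane, and $y$ is unchanged.
\item SwarmFan is started with $\lambda=12W$. It is restarted in the same way at the first hit point that the guide reaches after $W$ has doubled. The variable $a$ grows at unit rate while the guide walks split, subject to $a\le5W$.
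\item When SwarmScout stops, all units continue to its end point, taking the shorter lanes after the last bonus obstacle. Go to Step 1.
\end{enumerate}
\end{algorithm}

\subsection{Upper bounds of SwarmRelay}

\begin{lemma}\label{lem:epoch}
The constants $\eta$ and $\gamma$ can be chosen so that the following holds for all large $m$. Let $V$ be the value of the route from the start of an epoch to its end point, and put
\[
Q=V+E+W_0+CP'/m .
\]
If SwarmScout reaches $T$, it does so by time $\Phi(x)+Q$. Otherwise, the arrival times $x'$ at the end point satisfy $\Phi(x')\le\Phi(x)+Q$.
\end{lemma}

\begin{proof}
Measure time from $x_1\le\Phi(x)$. Suppose first that SwarmScout reaches $T$. By Lemma~\ref{lem:inv}(iii), its running time is at most $V-Z\le V+E-B/3$. By Lemma~\ref{lem:pause} and \eqref{eq:F}, its total time is at most
\[
V+E-B/30+(4\eta+C/m)W+CP'/(\eta m).
\]
By \eqref{eq:F} and \eqref{eq:W}, this is at most $Q$ when $\eta$ is a small enough constant. From now on, suppose that the run stops with $F>B/15$.

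\emph{The followers relative to the guide.} We check the hypotheses of Lemma~\ref{lem:fan}. The halves of the guide meet no earlier than the tips, so $L_i$ is known in time. By Lemma~\ref{lem:inv}(ii) and \eqref{eq:F}, $|y|\le5W+F\le6W$ whenever the guide reaches a hit point. Hence $|y|\le\lambda$ whenever it splits.

A half of the guide is never more than $5W$ past $L_i$. Before closure this holds because its tip is at most $4W+q$ past $L_i$, and after closure because $|s_i|\le5W$. So $a$ is always at least this overshoot. In particular $a\ge|s_i|$ when the halves meet, and $|y|\le\lambda+a$ at each restart and at the end.

Since $W$ doubles between restarts, the values of $\lambda+a$ sum to $O(W)$. Relative to the guide, $\Phi$ therefore grows by at most $C\gamma W$.

When the run stops, the guide has not yet entered the last bonus obstacle. By Lemma~\ref{lem:supply}, the first unit can gather at the end point at most $CW$ after the guide. Putting it in place of its stand-in costs at most $w_1CW\le C\gamma W$. If $\tau$ is the total waiting time of the guide, we get
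\begin{equation}\label{eq:phi}
\Phi(x')\le\Phi(x)+V+\tau-F+C\gamma W .
\end{equation}

\emph{The waiting of the guide.} Let $t$ be the last moment at which the guide waits. It is then on some $O_i$, at distance $r\ge0$ from $H_i$. Let $V_i$, $Z_i$ and $F_i$ be the parts of $V$, $Z$ and $F$ that lie before $H_i$. Then
\[
t=V_i+r+\tau-F_i .
\]
The tips reach $H_i$ at running time $V_i-Z_i$. Within further running time $\eta W/2+q\le\eta W$, it is known whether $O_i$ is a bonus obstacle. If instead the guide is waiting for a tip, that tip has walked at most $r$ from $H_i$. In both cases
\[
t-\Pi(t)\le V_i-Z_i+r+\eta W,
\]
and $F(t)\le F_i+\eta W$. By Lemma~\ref{lem:pause},
\[
\tau\le5F_i-Z_i+5\eta W+\Gamma .
\]
Apply \eqref{eq:F} at the last bonus closure before $O_i$, if there is one. The missions counted in $B'$ made their jumps before $H_i$, so $B'/3\le Z_i+E$. Thus $5F_i\le Z_i+E+5\eta W$, and
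\[
\tau\le E+10\eta W+\Gamma .
\]

\emph{Conclusion.} Insert this bound in \eqref{eq:phi} and use $B/30<F/2$. Then $\Phi(x')-\Phi(x)$ is at most
\[
V+E-\frac F2+C\Big(\eta+\gamma+\frac1m\Big)W+\frac{CP'}{\eta m}.
\]
By \eqref{eq:W} and $B<15F$, we have $W\le C(W_0+F+P'/(\eta m))$. These constants depend on neither $\eta$ nor $\gamma$. For small $\eta$, $\gamma$ and $1/m$, the term in $W$ is thus at most $F/2+W_0+P'/(\eta m)$.
\end{proof}

\begin{theorem}\label{thm:relay}
There is a constant $C$ such that, for every $n\ge2$, the following bounds are achieved by deterministic $M$-line algorithms.
\begin{enumerate}[(i)]
\item Without retracing, given $p_0>0$ and $\rho\ge1$,
\[
t_f\le D+\Big(\frac12+\frac{C\log(n\rho)}n\Big)P
\]
on every scene with all perimeters at least $p_0$ and $D+P\le\rho p_0$.
\item With retracing, given $\delta>0$,
\[
t_f\le D+\Big(\frac12+\frac Cn\Big)P+\delta
\]
on every scene.
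\end{enumerate}
\end{theorem}

\begin{proof}
Run SwarmRelay. Since $K$ is a constant, Lemma~\ref{lem:supply} allows $m$ of order $n/\log(n\rho)$ in (i) and of order $n$ in (ii). If this $m$ is below the required constant, send a single scout from $S$ instead. It needs time at most $D+3P/2$, which satisfies the bounds for large $C$.

Otherwise, add the bounds of Lemma~\ref{lem:epoch} over the epochs. Each epoch contains an obstacle, so there are finitely many. Initially $\Phi=|SH_1|$, and the first arrival at a point is never later than $\Phi$. By Lemma~\ref{lem:inv}(iii), the segment $SH_1$ and the terms $V$ and $E$ account for disjoint parts of the scene. They add up to at most $D+P/2$. The terms $P'$ add up to at most $P$. Hence
\[
t_f\le D+P/2+CP/m+\sum W_0 .
\]
In (i), $W_0=p_0/m$ gives $\sum W_0\le P/m$. In (ii), use $W_0=2^{-j}\delta$ in the $j$th epoch.
\end{proof}

\begin{corollary}
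Fix $\alpha>1$, and consider scenes with all perimeters at least $1$ and $D+P\le n^\alpha$. For large $n$, the best coefficient of $P$ that a deterministic $M$-line algorithm without retracing can guarantee lies between $1/2+\Omega(1/n)$ and $1/2+O(\log n/n)$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:many} and Theorem~\ref{thm:relay}(i).
\end{proof}

\section{CONCLUSIONS}

In the motion model of \cite{JM}, no finite deterministic swarm attains the universal bound $D+P/2$. For $M$-line algorithms on scenes of polynomial size, the unavoidable excess is $P/n$ up to a logarithmic factor. With retracing, the rate $1/n$ that \cite{JM} obtained for equal perimeters holds on all scenes, up to an arbitrarily small additive term.

Several questions remain open. For algorithms that may leave a boundary anywhere, a gap remains between our bounds $n^{-2}$ and $\log(n\rho)/n$. Our lower bounds do not cover retracing or randomization. Finally, the constants of SwarmRelay are very large and it relies on global communication, so a practical algorithm with the same rate is still to be found.

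\begin{thebibliography}{10}

\bibitem{McGuire}
K.N. McGuire, C.~De~Wagter, K.~Tuyls, H.J. Kappen, and G.C.H.E. de~Croon.
Minimal navigation solution for a swarm of tiny flying robots to explore an unknown environment.
{\em Science Robotics}, 4(35):eaaw9710, 2019.

\bibitem{LS}
V.J. Lumelsky and A.A. Stepanov.
Path-planning strategies for a point mobile automaton moving amidst unknown obstacles of arbitrary shape.
{\em Algorithmica}, 2:403--430, 1987.

\bibitem{SV}
A.~Sankaranarayanan and M.~Vidyasagar.
Path planning for moving a point object amidst unknown obstacles in a plane: the universal lower bound on worst case path lengths and a classification of algorithms.
In {\em IEEE International Conference on Robotics and Automation}, 1991.

\bibitem{Sarid}
S.~Sarid, A.~Shapiro, and Y.~Gabriely.
MRBUG: A competitive multi-robot path finding algorithm.
In {\em IEEE International Conference on Robotics and Automation}, pages 877--882, 2007.

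\bibitem{Kandathil}
J.J. Kandathil, R.~Mathew, and S.S. Hiremath.
Development and analysis of a novel obstacle avoidance strategy for a multi-robot system inspired by the Bug-1 algorithm.
{\em Simulation}, 96(10):807--824, 2020.

\bibitem{JM}
A.~Johansson and J.~Markdahl.
Swarm bug algorithms for path generation in unknown environments.
arXiv:2308.07736, 2023.

\bibitem{FGKP}
P.~Fraigniaud, L.~Gasieniec, D.R. Kowalski, and A.~Pelc.
Collective tree exploration.
{\em Networks}, 48(3):166--177, 2006.

\bibitem{Cosson}
R.~Cosson.
Ariadne and Theseus: Exploration and rendezvous with two mobile agents in an unknown graph.
arXiv:2403.07748, 2024.

\bibitem{CM}
R.~Cosson and L.~Massouli\'e.
Polylogarithmic collective tree exploration.
arXiv:2609.26789, 2026.

\bibitem{Spencer}
J.~Spencer.
Balancing games.
{\em Journal of Combinatorial Theory, Series B}, 23(1):68--74, 1977.

\end{thebibliography}

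\end{document}
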